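# A Short Proof That the Dominant Alignment Minimizes the Error Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen and Principe showed that, for generalized uniformly dominated (GUD) conditional densities, the error entropy of the dominant alignment is at most that of any other estimator, whenever both entropies exist. Their proof uses function rearrangement and approximation. We give a short, self-contained proof of the full theorem, covering every dimension and infinite entropy values. A point is drawn uniformly from the region under the error density. The mean logarithm of its height is minus one minus the entropy, and the dominant alignment makes this height stochastically largest. Under the same GUD assumption, the argument also covers Renyi entropy, and it identifies all the optimal estimators when the minimum Shannon entropy is finite.

**Keywords:** entropy; minimum error entropy estimation; dominant alignment; stochastic order

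**MSC Codes:** 62B10; 60E15

---

## 1. Introduction

Entropy measures how widely a distribution is spread [1], so the entropy of an estimation error is a natural measure of the quality of an estimator. This leads to the minimum error entropy (MEE) criterion, now a standard tool of information theoretic learning [2].

Suppose that $X\in\mathbb{R}^n$ is to be estimated from an observation $Y\in\mathbb{R}^m$. Write $F$ for the distribution function of $Y$ and $p(x|y)$ for the conditional probability density function (PDF) of $X$, taken as usual to be jointly measurable. An estimator is a measurable map $g:\mathbb{R}^m\to\mathbb{R}^n$. Its error $X-g(Y)$ has PDF

$$p^g(x)=\int_{\mathbb{R}^m}p(x+g(y)\,|\,y)\,dF(y) \tag{1}$$

and an MEE estimator is one that minimizes

$$H(X-g(Y))=-\int_{\mathbb{R}^n}p^g(x)\log p^g(x)\,dx=-E\left[\log p^g(X-g(Y))\right] \tag{2}$$

Logarithms are natural. An integral or expectation is said to *exist* if it exists in the extended sense, that is, if its positive and negative parts are not both infinite. The values $\pm\infty$ are allowed.

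The study of this criterion goes back to Weidemann and Stear [3]. For observations with finitely many values, Janzura *et al.* [4] showed that symmetric and unimodal conditional PDFs should be aligned at their centers, and Otahal [5] treated the isotropic case in higher dimensions. Chen and Geman [6] removed the restriction on $Y$. In [7], Chen and Principe replaced symmetry and unimodality by the weaker condition of being *generalized uniformly dominated* (GUD). Their proof first treats continuous and uniformly bounded functions, by means of a rearrangement lemma from [6], a majorization inequality, a layer decomposition and the Gibbs inequality. It then refers to [6] for the passage to general densities. Chen *et al.* [8] later followed the same plan for Renyi entropy in the symmetric and unimodal case.

The shortest alternative that we can assemble from the literature is to check that the aligned error PDF majorizes every other one, and then to apply the Hardy–Littlewood–Pólya theorem on convex functionals [9] in a version for densities. Such versions appear in Joe [10], Wang and Madiman [11, Section VII], and Melbourne and Roberto [12, Section 2]. Li [13, Proposition 8] uses this route for a discrete analogue of our problem. The route moves the main work into the cited theorem, whose standard proof has two stages. The first compares the integrals of $(f-t)_+$ for the two densities $f$, where $u_+=\max(u,0)$. The second builds a convex function out of the functions $(u-t)_+$, and needs extra care for $u\log u$, whose slope at zero is infinite.

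In this work, we obtain the classical first-stage comparison directly from the definition of GUD. We replace the second stage by the identity $\log(Uv)=\log U+\log v$, where $U$ is a uniform random variable. The resulting proof uses no rearrangement, convexity or approximation. Its underlying device, a uniform point under the graph of a density, is familiar from rejection sampling [14], slice sampling [15] and vertical density representation [16]. We have not seen it applied to this theorem.

Section 2 contains the complete proof. Section 3 gives two by-products, neither of which is needed for the main theorem, and Section 4 concludes.

## 2. Optimality of the Dominant Alignment

We first recall two definitions from [7], stated here for conditional PDFs. Lebesgue measure is denoted by $\lambda$.

**Definition 1:** A family $\{f_y\}$ of PDFs on $\mathbb{R}^n$ is *uniformly dominated* if, for each $\varepsilon\in[0,\infty)$, there is a measurable set $D_\varepsilon$ with $\lambda(D_\varepsilon)=\varepsilon$ such that

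$$\int_B f_y(x)\,dx\le\int_{D_\varepsilon}f_y(x)\,dx \tag{3}$$

for every $y$ and every measurable $B$ with $\lambda(B)=\varepsilon$. We call $D_\varepsilon$ an *$\varepsilon$-volume dominant support*.

**Definition 2:** The conditional PDF $p(x|y)$ is *generalized uniformly dominated*, with the estimator $\pi$ as a *dominant alignment*, if the family $f_y(x)=p(x+\pi(y)\,|\,y)$, $y\in\mathbb{R}^m$, is uniformly dominated.

**Theorem 1** [7]**:** Let $p(x|y)$ be GUD in $x\in\mathbb{R}^n$, with dominant alignment $\pi$. Then every estimator $g$ satisfies

$$H(X-\pi(Y))\le H(X-g(Y))$$

provided that both entropies exist in the extended sense.

*Proof of Theorem 1:* Let $U$ be uniform on $(0,1)$ and independent of $(X,Y)$. For any estimator $g$, including $\pi$, put

$$T_g=U\cdot p^g(X-g(Y))$$

Almost surely $0<T_g<\infty$, because $X-g(Y)$ has PDF $p^g$. Since $\log U$ is integrable with mean $-1$, we have, whenever the entropy exists,

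$$E[\log T_g]=-1-H(X-g(Y)) \tag{4}$$

Also, $v\Pr(Uv>t)=(v-t)_+$ for $v,t\ge0$, so conditioning on the error gives

$$\Pr(T_g>t)=\int_{\mathbb{R}^n}\left(p^g(x)-t\right)_+dx \tag{5}$$

Fix $t>0$. Let $A=\{x:p^g(x)>t\}$ and $\varepsilon=\lambda(A)\le1/t$. For each $y$, applying (3) to the translate $B=A+g(y)-\pi(y)$ yields

$$\int_A p(x+g(y)\,|\,y)\,dx\le\int_{D_\varepsilon}p(x+\pi(y)\,|\,y)\,dx \tag{6}$$

Integrate (6) with respect to $F$, using Tonelli's theorem, and subtract $t\varepsilon$ from both sides. By (1) and (5),

$$\Pr(T_g>t)=\int_A\left(p^g(x)-t\right)dx\le\int_{D_\varepsilon}\left(p^\pi(x)-t\right)dx\le\Pr(T_\pi>t) \tag{7}$$

Thus $\log T_g$ is stochastically smaller than $\log T_\pi$, and so $E[\log T_g]\le E[\log T_\pi]$. By (4), this is the required inequality.

Q.E.D. (*Theorem 1*)

**Remark 1:** Infinite entropies need no separate treatment. The last step uses only the tail formula

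$$E[W]=\int_0^\infty\Pr(W>s)\,ds-\int_{-\infty}^0\Pr(W\le s)\,ds \tag{8}$$

which holds whenever $E[W]$ exists, since the two integrals are the means of the positive and negative parts of $W$. By (7) with $t=e^s$, changing $W$ from $\log T_g$ to $\log T_\pi$ can only increase the first integral and decrease the second.

**Remark 2:** The pair $(X-g(Y),T_g)$ is uniformly distributed on the region under the graph of $p^g$. Inequality (7) says that the dominant alignment leaves the largest possible volume of this region above every level.

**Remark 3:** After (7), the usual majorization argument would continue with the representation

$$\varphi(u)=\varphi(0)+\varphi'(0)\,u+\int_0^\infty(u-t)_+\,\varphi''(t)\,dt$$

of a smooth convex function (see the proof of [12, Theorem 2.1]). For $\varphi(u)=u\log u$ and $u>0$, the right side reads $-\infty+\infty$. One must therefore approximate $\varphi$ or insert a compensating term, and then justify a limit or an exchange of signed integrals over a space of infinite measure. Identity (4) makes these steps unnecessary.

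Di Crescenzo *et al.* [17, Section 4.2] observed that majorization suggests some kind of stochastic comparison between the values of two densities at their own random samples. Inequality (7) is such a comparison. The following example shows that it would fail without the factor $U$.

**Example 1:** Let $\Pr(Y=0)=3/4$ and $\Pr(Y=1)=1/4$. Let $p(x|0)$ equal $2/3$ on $[0,1)$ and $1/3$ on $[1,2)$, and let $p(x|1)$ be uniform on $[0,1)$. Then $\pi=0$ is a dominant alignment, with $D_\varepsilon=[0,\varepsilon]$, and $p^\pi$ equals $3/4$ on $[0,1)$ and $1/4$ on $[1,2)$. For $g(y)=-y$, the PDF $p^g$ equals $1/2$ on $[0,2)$. Hence

$$\Pr\left(p^g(X-g(Y))>\tfrac13\right)=1>\tfrac34=\Pr\left(p^\pi(X-\pi(Y))>\tfrac13\right)$$

## 3. Renyi Entropy and the Set of MEE Estimators

Inequality (7) does not involve entropy, so it applies to other criteria as well. For $\alpha>0$, $\alpha\ne1$, the Renyi entropy of the error is

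$$H_\alpha(X-g(Y))=\frac{1}{1-\alpha}\log\int_{\mathbb{R}^n}p^g(x)^\alpha\,dx\in[-\infty,\infty]$$

The next statement was proved in [8] for symmetric and unimodal conditional PDFs (rotation invariant when $n>1$), assuming that the integrals are finite.

**Proposition 1:** Let $p(x|y)$ be GUD with dominant alignment $\pi$. Then $H_\alpha(X-\pi(Y))\le H_\alpha(X-g(Y))$ for every estimator $g$ and every $\alpha\in(0,1)\cup(1,\infty)$.

*Proof of Proposition 1:* By independence,

$$E\left[T_g^{\alpha-1}\right]=\frac1\alpha\int_{\mathbb{R}^n}p^g(x)^\alpha\,dx$$

The positive function $t^{\alpha-1}$ is increasing for $\alpha>1$ and decreasing for $\alpha<1$. By (7), the choice $g=\pi$ maximizes the integral in the first case and minimizes it in the second. In both cases it minimizes $H_\alpha$.

Q.E.D. (*Proposition 1*)

Chen and Principe [7] also showed that the MEE estimator can be non-unique even among unbiased estimators. In the GUD case with finite minimum entropy, the equality case of (7) describes the non-uniqueness completely.

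**Proposition 2:** Let $p(x|y)$ be GUD with dominant alignment $\pi$, and let $H(X-\pi(Y))$ be finite. For an estimator $g$, the following are equivalent:

(a) $H(X-g(Y))$ exists and equals $H(X-\pi(Y))$;

(b) the family $\{p(x+g(y)\,|\,y):y\in S\}$ is uniformly dominated for some set $S$ with $\Pr(Y\in S)=1$.

*Proof of Proposition 2:* Under (b), inequality (7) also holds with $g$ and $\pi$ exchanged, so $T_g$ and $T_\pi$ have the same distribution. Then $\log p^g(X-g(Y))=\log T_g-\log U$ is integrable, and (4) gives (a).

Now assume (a). By (4), (7) and (8), we have $\Pr(T_g>t)=\Pr(T_\pi>t)$ for almost every $t>0$. By right continuity this holds for all $t\ge0$.

Given $\varepsilon>0$, put $t=\inf\{s>0:\lambda\{p^g>s\}\le\varepsilon\}$, so that $\lambda\{p^g>t\}\le\varepsilon\le\lambda\{p^g\ge t\}$. We can therefore choose $r\in[0,\infty]$ such that

$$A_\varepsilon=\{x:p^g(x)>t\}\cup\{x:p^g(x)=t,\ |x|<r\}$$

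has volume $\varepsilon$. Any two sets of this form are nested, so $A_\varepsilon$ increases with $\varepsilon$.

Both (6) and (7) remain valid for this $t$ and $A=A_\varepsilon$, even if $t=0$. The two ends of (7) are equal, so (6) is an equality for $F$-almost every $y$. Let $S$ be the set of $y$ for which this equality holds at every rational $\varepsilon>0$. Then $\Pr(Y\in S)=1$.

Take $y\in S$, any $\varepsilon>0$, and a set $B$ of volume $\varepsilon$. For rational $q>\varepsilon$, equality in (6) says that $A_q$ maximizes the integral of $p(x+g(y)\,|\,y)$ among sets of volume $q$. Since $B$ is contained in a set of volume $q$,

$$\int_B p(x+g(y)\,|\,y)\,dx\le\int_{A_q}p(x+g(y)\,|\,y)\,dx$$

As $q\downarrow\varepsilon$, we have $\lambda(A_q\setminus A_\varepsilon)=q-\varepsilon\to0$, so the right side tends to the integral over $A_\varepsilon$. Hence the sets $A_\varepsilon$, together with $A_0=\emptyset$, are dominant supports, and (b) holds.

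Q.E.D. (*Proposition 2*)

**Example 2:** In [7, Example 4], $Y$ takes the values $0$ and $1$ with equal probability, and the conditional PDFs are uniform on $[-a,a]$ and $[-a/2,a/2]$, respectively. Translates of these two PDFs are uniformly dominated exactly when the shorter interval lies inside the longer one. Indeed, up to null sets, $D_a$ must equal the shorter interval and lie in the longer one. Conversely, for nested intervals one obtains $D_\varepsilon$ by filling the shorter interval first, then the longer one, then the rest of the line.

By Proposition 2, the MEE estimators are exactly those with $|g(0)-g(1)|\le a/2$. Under the unbiasedness constraint $g(1)=-g(0)$, this becomes $|g(0)|\le a/4$, which is the range found in [7] by computing the entropy in three cases.

## 4. Conclusion

For GUD conditional densities, the optimality of the dominant alignment follows from two facts about the height of a uniform point under the error PDF. Its mean logarithm determines the error entropy whenever that entropy exists, and the dominant alignment maximizes each of its tail probabilities. These facts prove the theorem of Chen and Principe in full, using only Tonelli's theorem, the translation invariance of Lebesgue measure and elementary properties of expectation. The same comparison gives the Renyi version of the theorem. When the minimum Shannon entropy is finite, it also shows that the MEE estimators are exactly the dominant alignments, up to a null set of observations.

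## References

1. Cover, T.M.; Thomas, J.A. *Elements of Information Theory*; Wiley: New York, NY, USA, 1991.
2. Principe, J.C. *Information Theoretic Learning: Renyi's Entropy and Kernel Perspectives*; Springer: New York, NY, USA, 2010.
3. Weidemann, H.L.; Stear, E.B. Entropy analysis of estimating systems. *IEEE Trans. Inf. Theory* **1970**, *16*, 264–270.
4. Janzura, M.; Koski, T.; Otahal, A. Minimum entropy of error principle in estimation. *Inf. Sci.* **1994**, *79*, 123–144.
5. Otahal, A. Minimum entropy of error estimate for multi-dimensional parameter and finite-state-space observations. *Kybernetika* **1995**, *31*, 331–335.
6. Chen, T.-L.; Geman, S. On the minimum entropy of a mixture of unimodal and symmetric distributions. *IEEE Trans. Inf. Theory* **2008**, *54*, 3166–3174.
7. Chen, B.; Principe, J.C. Some further results on the minimum error entropy estimation. *Entropy* **2012**, *14*, 966–977.
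8. Chen, B.; Wang, G.; Zheng, N.; Principe, J.C. An extended result on the optimal estimation under the minimum error entropy criterion. *Entropy* **2014**, *16*, 2223–2233.
9. Hardy, G.H.; Littlewood, J.E.; Pólya, G. *Inequalities*; Cambridge University Press: Cambridge, UK, 1934.
10. Joe, H. Majorization, randomness and dependence for multivariate distributions. *Ann. Probab.* **1987**, *15*, 1217–1225.
11. Wang, L.; Madiman, M. Beyond the entropy power inequality, via rearrangements. *IEEE Trans. Inf. Theory* **2014**, *60*, 5116–5137.
12. Melbourne, J.; Roberto, C. Transport-majorization to analytic and geometric inequalities. **2021**, arXiv:2110.03641.
13. Li, C.T. Discrete layered entropy, conditional compression and a tighter strong functional representation lemma. **2025**, arXiv:2501.13736.
14. Devroye, L. *Non-Uniform Random Variate Generation*; Springer: New York, NY, USA, 1986.
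15. Neal, R.M. Slice sampling. *Ann. Stat.* **2003**, *31*, 705–767.
16. Troutt, M.D.; Pang, W.K.; Hou, S.H. *Vertical Density Representation and Its Applications*; World Scientific: Singapore, 2004.
17. Di Crescenzo, A.; Paolillo, L.; Suárez-Llorens, A. Stochastic comparisons, differential entropy and varentropy for distributions induced by probability density functions. **2021**, arXiv:2103.11038.
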